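\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Ecl}{\mathcal E}
\newcommand{\Fcl}{\mathcal F}
\newcommand{\Hcl}{\mathcal H}
\newcommand{\Rcl}{\mathcal R}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\Ch}{\operatorname{Ch}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem*{xmpl}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Extrapolation of learning curves]{How far can the learning curve of kernel ridge regression be extrapolated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A pilot sample of size of order $n$ is to be used to predict the test error that kernel ridge regression will have after training on $m\geq n$ examples. The bounded kernel and the input distribution are arbitrary, and no shape is assumed for the learning curve. The target is drawn from an unknown law that obeys a source condition of arbitrarily low H\"older order. We show that, for a fixed ridge, uniformly consistent prediction is possible if and only if $m=o(n\log n)$. For a regularization parameter $1/(n\log n)\leq\lambda\leq1/n$ and any $m\geq n\log n$, the minimax error is $\exp(-\Theta(\sqrt{n\lambda\log n}))$ up to constant factors. The estimator gives the pilot examples random complex weights, which reproduce the polynomial statistics of a larger sample in expectation. One parameter choice is consistent for all H\"older orders. Under logarithmic source conditions the range $n\log n$ is out of reach, and without a source condition no more than a constant factor can be gained.
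\end{abstract}

\maketitle

\section{Introduction}

In least squares regression one observes pairs $z_i=(x_i,y_i)$ with $y_i=f(x_i)+\varepsilon_i$, where the inputs are drawn independently from an unknown distribution $\rho$ on a space $X$. Let $K$ be a kernel on $X$ with reproducing kernel Hilbert space $\Hcl$. From $m$ observations, kernel ridge regression (KRR) computes
\[
f_m^\lambda=\operatorname*{argmin}_{g\in\Hcl}\ \frac1m\sum_{i=1}^m(y_i-g(x_i))^2+\lambda\|g\|_\Hcl^2 .
\]
Its \emph{learning curve} for the target $f$ is the expected loss on a new observation,
\[
\Ecl_f(m,\lambda)=\E\big[(y-f_m^\lambda(x))^2\mid f\big].
\]
The choice $\lambda=s/m$ with a fixed ridge $s$ is Gaussian process regression with nominal noise variance $s$.

Before collecting $m$ examples one would like to know what they will achieve. Cross-validation on a pilot sample of size $n$ addresses $m\leq n$. Our question is for which $m\gg n$ the value $\Ecl_f(m,\lambda)$ can be estimated at all.

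The usual practice, going back at least to \cite{Cortes}, is to fit a power law or another parametric model to the observed part of the curve. The survey \cite{VL} describes these models, and also many curves that do not follow them. For kernel methods there are approximations in terms of the spectrum of the kernel \cite{SH,BCP} and approximate resampling formulas \cite{MO}. Spectral formulas have been proved under concentration assumptions on the features \cite{CM,MS,Cheng}, and have been combined with power law fits to predict scaling exponents \cite{WHS}. For general $\rho$, however, the spectrum does not determine the curve (see the example in Section~\ref{sec:gp}). Thus spectrum estimation in the sense of \cite{KV17} does not answer the question.

Two lines of rigorous work are closest to ours. Kong and Valiant \cite{KV18} estimate the loss of the best linear predictor, which is the end point $m=\infty$ of a learning curve, under moment conditions on the covariates. In the species problem of Good and Toulmin \cite{GT}, the number of distinct symbols in a future sample can be predicted up to sample sizes of order $n\log n$ and no further \cite{OSW,VV}. That problem corresponds to the identity kernel, and its solution rests on counting repeated symbols. For a general kernel the inputs need not repeat, and they interact through the inverse of the Gram matrix. To the best of our knowledge it was open whether the curve can then be extrapolated by any unbounded factor.

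The rest of the paper has three parts. Section~\ref{sec:method} introduces the estimator and the assumptions. Section~\ref{sec:results} states the error bound and the lower bounds. All proofs are collected in Section~\ref{sec:proofs}.

We find that the range $n\log n$ is attainable for every bounded kernel and every input distribution, and that it cannot be enlarged. The main device is a distribution of complex weights of modulus $18/n$ under which $n$ observations imitate $m$ observations, for any $m\geq n$. We apply it to a polynomial version of KRR of degree $O(\log n)$. The target needs only a small amount of smoothness, whose order need not be known, but some smoothness is necessary.

\section{KRR with complex weights}\label{sec:method}

Write $K_x=K(\cdot,x)$, let $J\colon\Hcl\to L_2(\rho)$ be the inclusion, and put $\Sigma=J^*J$ and $T=JJ^*$. We denote the inner product by $u^\top v$ and extend it \emph{bilinearly} to complex vectors. Norms of complex vectors and operators are the usual Hermitian ones. The letters $c,C$ stand for positive absolute constants that may change from line to line.

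\subsection{The extrapolation scheme}\label{sec:scheme}

The pilot sample has $3n$ observations, split into index sets $I_0,I_1,I_2$ of size $n$. Let $m\geq n$ and
\[
\mu=\frac{200\log n}{n},\qquad 0<\lambda\leq\mu .
\]

The part $I_0$ supplies a preconditioner and a first fit,
\[
A=\mu I+\frac1n\sum_{i\in I_0}K_{x_i}K_{x_i}^\top,\qquad
f_0=A^{-1}\frac1n\sum_{i\in I_0}y_iK_{x_i}.
\]
Preconditioning KRR by a subsample is a known technique \cite{FALKON}. For any observation put $\psi_i=A^{-1/2}K_{x_i}$ and $\tilde y_i=y_i-f_0(x_i)$, and let $b_0=-\lambda A^{-1/2}f_0$. For a sample with weights $w_i$ define
\begin{equation}\label{eq:Mb}
M_w=\lambda A^{-1}+\sum_iw_i\psi_i\psi_i^\top,\qquad b_w=b_0+\sum_iw_i\tilde y_i\psi_i .
\end{equation}
For $m$ observations with weights $1/m$, the normal equations read
\begin{equation}\label{eq:normal}
f_m^\lambda=f_0+A^{-1/2}M_w^{-1}b_w .
\end{equation}

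We replace the inverse by a polynomial filter $P$. Let $\Ch_\ell$ be the Chebyshev polynomial of the first kind of degree $\ell$. For an integer $j\geq2$, which is the only free parameter, put
\begin{equation}\label{eq:filter}
\begin{gathered}
\ell=\big\lceil17\sqrt{\mu/\lambda}\,\big\rceil,\qquad k=j\ell,\\
Q(t)=\Big(\frac{1-\Ch_\ell(1-t/6)}{\ell^2t/6}\Big)^j,\qquad P(t)=\frac{1-Q(t)}t .
\end{gathered}
\end{equation}
Since $Q(0)=1$, the function $P$ is a polynomial of degree less than $k$. We always assume $k\leq n/4$.

Next we construct the weights. If $a_1,\dots,a_{2k}\in\mathbb C$ satisfy $|a_l|\leq B^l$, then
\[
\frac1{2\pi}\Big(1+2\Re\sum_{l=1}^{2k}a_l(3B)^{-l}e^{-\mathrm il\vartheta}\Big)
\]
is a probability density on $[0,2\pi]$. Under it, $\xi=3Be^{\mathrm i\vartheta}$ has moments $\E\xi^l=a_l$ for $1\leq l\leq2k$. We use this with $B=2$ to draw $\xi_*$, and then with $B=6$ to draw conditionally independent $\xi_i$, $i\in I_1$, such that
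\begin{equation}\label{eq:weights}
\E\xi_*^l=\prod_{i=0}^{l-1}\frac{1-i/m}{1-i/n},\qquad
\E[\xi_i^l\mid\xi_*]=\xi_*\Big(\frac nm\Big)^{l-1},\qquad 1\leq l\leq 2k .
\end{equation}
The weights are $w_i=\xi_i/n$. They are independent of the data, and $|w_i|=18/n$.

Finally, form $M_w$ and $b_w$ from $I_1$ with these weights, and evaluate on $I_2$:
\[
F_w=\frac1n\sum_{i\in I_2}\big(\tilde y_i-\psi_i^\top P(M_w)b_w\big)^2 .
\]
Here the complex number itself is squared, not its modulus. Let $\bar F$ be the average of $F_w$ over $n$ independent draws of $(\xi_*,w)$. The estimator $\widehat\Ecl$ is $\Re\bar F$, clipped to $[0,n]$. All vectors lie in the span of the $3n$ kernel sections, so the linear algebra takes $O(kn^3)$ operations on the Gram matrix, whatever the value of $m$.

\subsection{Assumptions}

The following assumptions are in force throughout.

\begin{ass}[kernel]\label{ass:kernel}
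The kernel is measurable, $\Hcl$ is separable, and $K(x,x)\leq1$ for all $x$.
\end{ass}

\begin{ass}[target and noise]\label{ass:target}
The target is drawn once, as $f=\sum_l\eta_lg_l$, where the $g_l$ are fixed measurable functions with $\sum_lg_l(x)^2\leq1$ for all $x$. The coefficients $\eta_l$, the noise variables and the inputs are all independent, and the noise variables are identically distributed. Moreover,
\[
\E\eta_l=\E\varepsilon_i=0,\quad \E\eta_l^2=1,\quad\E\eta_l^4\leq3,\quad
\E\varepsilon_i^2=\sigma^2\leq1,\quad\E\varepsilon_i^4\leq3\sigma^4 .
\]
\end{ass}

\begin{ass}[source condition]\label{ass:source}
There is a continuous nondecreasing function $\varphi$ on $[0,1]$, with $\varphi(0)=0$, $\varphi(1)\geq1$ and $\sqrt t/\varphi(t)$ nondecreasing, such that
\[
\E\langle f,g\rangle_\rho^2\leq\|\varphi(T)g\|_\rho^2,\qquad g\in L_2(\rho).
\]
\end{ass}

In particular $\varphi(t)\geq\sqrt t$. We speak of the \emph{H\"older case} if $\varphi(t)=Rt^r$ with $R\geq1$ and $0<r\leq1/2$.

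\begin{remark}
The centered Gaussian process with covariance $K$ satisfies the assumptions with $\varphi(t)=\sqrt t$ for \emph{every} $\rho$. To see this, let $(g_l)$ be an orthonormal basis of $\Hcl$. Smaller $r$ allows targets that are much rougher than the kernel, as in the mismatched models of \cite{Sollich}. Series with random signs are also allowed. The estimator knows neither $\rho$, nor $\sigma$, nor the law of $f$.

Assumption~\ref{ass:source} bounds the variance of $f$ in each single direction. It does not make the total energy on small eigenvalues small. For instance, take the identity kernel, its Gaussian process, and the uniform distribution on $m\gg n$ points. For a fixed ridge $s\geq\sigma^2$ the curve then drops by a constant between $n$ and $m$.
\end{remark}

\begin{remark}
Index functions with $\sqrt t/\varphi(t)$ nondecreasing describe low smoothness in \cite{LMP}, where it is shown that one regularization parameter serves this whole range. Lemma~\ref{lem:pilot} below is a statement of that kind for the covariance of the residual $f-f_0$.
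\end{remark}

\section{Main results}\label{sec:results}

The bounds depend on the two quantities
\[
\tau=n\lambda\log n,\qquad \omega=1+\frac1{m\lambda}.
\]
For a fixed ridge $s$ we have $\tau=sn\log n/m$ and $\omega=1+1/s$.

\subsection{Error bound for the extrapolation}

\begin{theorem}\label{th:upper}
Let $n\geq C$, $m\geq n$, $\lambda\leq\mu$ and $\varphi(\mu)\leq1$. If $j\geq2$ and $k=j\ell\leq\log n$, then
\[
\E\big|\widehat\Ecl-\Ecl_f(m,\lambda)\big|\leq C\omega^22^{-j}+C^k\varphi(\mu)^{1/4}.
\]
\end{theorem}

The first term is the error of the filter, and the second is the sampling error. The estimated quantity is the curve of the target that was actually drawn, and the expectation includes that draw.

\subsection{Parameter choice}

\begin{cor}\label{cor:param}
Consider the H\"older case, with $m\geq n$ and $\lambda\leq\mu$.
\begin{enumerate}
\item[(i)] There is an absolute $c_0>0$ with the following property. Take $j=\lfloor c_0r\sqrt\tau\rfloor$, and put $\widehat\Ecl=0$ if $j<2$. Then, for $n\geq n_0(r,R)$,
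\[
\E\big|\widehat\Ecl-\Ecl_f(m,\lambda)\big|\leq C\omega^2e^{-cr\sqrt\tau}.
\]
\item[(ii)] If $\tau\to\infty$, then $j=\lfloor\sqrt\tau/\log\tau\rfloor$ gives an error $O(\omega^22^{-\sqrt\tau/\log\tau})$ for every fixed $r$ and $R$.
\end{enumerate}
\end{cor}

The choice in (ii) uses no information on the smoothness.

\subsection{The range of extrapolation}

We say that $K$ has \emph{almost orthogonal points} if identity matrices of every size are limits of Gram matrices of $K$. The normalized Gaussian and Mat\'ern kernels on $\mathbb R^d$ are examples.

\begin{theorem}\label{th:lower}
Let $K$ have almost orthogonal points, and let $m\geq n\geq C$ and $\lambda\leq1/n$. Let $f$ be the centered Gaussian process with covariance $K$, and let the noise be Gaussian with known variance $\sigma^2\leq\min\{1,m\lambda\}$. Then every estimator $\widetilde\Ecl$ based on $3n$ observations satisfies
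\[
\sup_\rho\E\big|\widetilde\Ecl-\Ecl_f(m,\lambda)\big|\geq
c\exp\Big(-C\Big(\sqrt\tau+\frac{1+\tau}{m\lambda}\Big)\Big)-\frac C{\sqrt n}.
\]
\end{theorem}

Define the minimax error
\[
\Rcl_\varphi(n,m,\lambda)=\sup_K\ \inf_{\widetilde\Ecl}\ \sup\ \E\big|\widetilde\Ecl-\Ecl_f(m,\lambda)\big| .
\]
The inner supremum is over all $\rho$ and all laws of target and noise that obey the assumptions with the given $\varphi$.

\begin{cor}\label{cor:range}
Consider the H\"older case with fixed $r$ and $R$. Let $m\geq n$ and $\lambda\leq1/n$ depend on $n$.
\begin{enumerate}
\item[(i)] If $m\lambda$ is bounded away from zero, then $\Rcl_\varphi\to0$ if and only if $\tau\to\infty$. In particular, for a fixed ridge,
\[
\Rcl_\varphi(n,m,s/m)\to0\quad\Longleftrightarrow\quad m=o(n\log n).
\]
\item[(ii)] If $m\geq n\log n$, $\tau\geq1$ and $n\geq n_0(r,R)$, then
\[
ce^{-C\sqrt\tau}\leq\Rcl_\varphi(n,m,\lambda)\leq Ce^{-cr\sqrt\tau}.
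\]
\end{enumerate}
\end{cor}

\subsection{Unlabeled data}\label{sec:gp}

The Bayesian learning curve $V(m)$ of Gaussian process regression is the expected posterior variance of $f(x)$ at a new input, given $m$ observations \cite{SH}. It depends only on $K$, $\sigma$ and $\rho$.

\begin{cor}\label{cor:gp}
Fix $0<\sigma\leq1$ and let $m\geq n$. If $m=o(n\log n)$, then $V(m)$ can be estimated from $3n$ unlabeled inputs, with mean absolute error tending to zero uniformly in $K$ and $\rho$. If $K$ has almost orthogonal points, then $m=o(n\log n)$ is also necessary for consistency uniformly in $\rho$.
\end{cor}

\begin{xmpl}
Take the linear kernel on the unit sphere of $\mathbb R^d$, with $\sigma=1$ and $m=d\to\infty$. The uniform distributions on an orthonormal basis and on the sphere both have $\Sigma=I/d$. For the first, the Poisson limit gives $V(m)\to1-e^{-1}$. For the second, the Marchenko--Pastur law gives $V(m)\to(\sqrt5-1)/2$. So even exact knowledge of $\Sigma$ would not give Corollary~\ref{cor:gp}.
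\end{xmpl}

\subsection{Necessity of the source condition}

\begin{theorem}\label{th:source}
If $m\lambda\geq1$, $\varphi(\lambda)\leq1$ and $n\lambda\log(2/\varphi(\lambda))\leq c$, then $\Rcl_\varphi(n,m,\lambda)\geq c$.
\end{theorem}

For $\varphi(t)=\log^{-1/2}(e/t)$ and a fixed ridge $s\geq1$, the range is therefore at most of order $n\log\log n$. The proof also shows that for worst-case deterministic targets it is at most of order $n$. This is so even if the target is known and bounded and there is no noise (Remark~\ref{rem:fixed}).

\begin{remark}
The results concern additive error, and the constants are too large for practical use. We do not determine the exact range for index functions that are not of power type. For a fixed ridge we determine the range, but our bounds on the error within it have the different exponents $\sqrt\tau$ and $\tau$.
\end{remark}

\section{Proofs}\label{sec:proofs}

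\subsection{Properties of the weights and of the filter}

\begin{lemma}\label{lem:weights}
Let $z_1,z_2,\dots$ be i.i.d.\ and independent of the weights \eqref{eq:weights}, which we index by $1,\dots,n$. Let $d\leq2k$, and let $H$ be such that all $H(z_{i_1},\dots,z_{i_d})$ are integrable. Then
\[
\E\sum_{i_1,\dots,i_d\leq n}w_{i_1}\cdots w_{i_d}H(z_{i_1},\dots,z_{i_d})
=\E\,\frac1{m^d}\sum_{i_1,\dots,i_d\leq m}H(z_{i_1},\dots,z_{i_d}).
\]
\end{lemma}

\begin{proof}
Group the tuples by the partition of $\{1,\dots,d\}$ that records which indices coincide. The expectation of $H$ depends only on this partition. A partition with $l$ blocks occurs $(n)_l=n(n-1)\cdots(n-l+1)$ times on the left and $(m)_l$ times on the right. For such a tuple, \eqref{eq:weights} gives
\[
\E\,w_{i_1}\cdots w_{i_d}=n^{-d}\Big(\frac nm\Big)^{d-l}\E\xi_*^l=m^{-d}\frac{(m)_l}{(n)_l}.\qedhere
\]
\end{proof}

Thus averaging over the weights produces the classical unbiased $U$-statistic. The gain is that it is written as an average of statistics with weights of size $O(1/n)$, to which operator norm bounds apply.

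Put $a=\lambda/(6\mu)$, and let $S$ be the rectangle $a\leq\Re\zeta\leq5$, $|\Im\zeta|\leq a/3$.

\begin{lemma}\label{lem:filter}
The absolute values of the coefficients of $Q$ sum to at most $2^k$, and the same holds for $P$. Moreover, $|Q|\leq2^{-j}$ on $S$, and $\oint_{\partial S}|Q(\zeta)|\,|d\zeta|\leq4a2^{-j}$.
\end{lemma}

\begin{proof}
The polynomial $\Ch_\ell(1-t/6)$ has positive zeros, so its coefficients alternate in sign. Their absolute values sum to $\Ch_\ell(7/6)\leq2^\ell$. Since $\ell^2\geq6$, the first claim follows.

By \eqref{eq:filter}, $48\leq a\ell^2\leq54$. The function $\vartheta(\zeta)=\arccos(1-\zeta/6)$ is analytic on $S$ and real on the real axis, with $|\vartheta'(\zeta)|=|\zeta(12-\zeta)|^{-1/2}\leq(7a)^{-1/2}$. Hence $\ell|\Im\vartheta|\leq\sqrt{54/63}<1$, and $|\Ch_\ell(1-\zeta/6)|=|\cos\ell\vartheta|\leq2$. Therefore
\[
|Q(\zeta)|\leq\Big(\frac{18}{\ell^2|\zeta|}\Big)^j\leq2^{-j}\frac{a^2}{|\zeta|^2},\qquad\zeta\in S .
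\]
Each horizontal side contributes at most $a2^{-j}$ to the integral, and each vertical side at most $\frac23a2^{-j}$.
\end{proof}

\subsection{Probabilistic bounds}

We use the matrix Bernstein inequality in the following form \cite[Thm.~7.7.1]{Tropp}. Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\leq B$ and $\sum_i\E Y_i^2\preceq W$. Then, for $t\geq\|W\|^{1/2}+B/3$,
\[
\Prob\Big(\Big\|\sum_iY_i\Big\|>t\Big)\leq\frac{8\trace W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Bt/3}\Big).
\]
For $N\geq n$ independent inputs let $\Sigma_N=\frac1N\sum_iK_{x_i}K_{x_i}^\top$ and
\[
\Delta_N=\big\|(\Sigma+\mu)^{-1/2}(\Sigma_N-\Sigma)(\Sigma+\mu)^{-1/2}\big\| .
\]
Apply the inequality to finite dimensional compressions and pass to the limit. We may take $B=1/\mu$. For $W$ we take $N/\mu$ times the compression of $\Sigma(\Sigma+\mu)^{-1}$ with its top eigenvalue raised to $1$. Then $\trace W/\|W\|\leq1+1/\mu\leq2n$, and
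\begin{equation}\label{eq:tail}
\Prob(\Delta_N>u)\leq16n\,e^{-N\mu u/5}\leq16n^{1-40u},\qquad u\geq1/2 .
\end{equation}
Since $(1+u)^p\leq(3/2)^pe^{p(u-1/2)}$ for $u\geq1/2$, integration gives
\begin{equation}\label{eq:moments}
\E(1+\Delta_N)^p\leq2(3/2)^p,\qquad0\leq p\leq20\log n .
\end{equation}

We also use the Efron--Stein inequality \cite[Thm.~3.1]{BLM}. If $W$ is a square integrable function of independent variables, and $W^{(i)}$ does not depend on the $i$th of them, then $\E|W-\E W|^2\leq\sum_i\E|W-W^{(i)}|^2$.

Let $\E'$ denote expectation conditional on all inputs and weights. Call a scalar or a vector \emph{linear} if, under this conditioning, it is a linear function of the $\eta_l$ and the $\varepsilon_i$. For a real linear scalar $v$, expanding the fourth power gives $\E'v^4\leq3(\E'v^2)^2$. The inequalities of Minkowski and Cauchy--Schwarz then give
\begin{equation}\label{eq:hyper}
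\E'\|v\|^2\|v'\|^2\leq3\,\E'\|v\|^2\,\E'\|v'\|^2
\end{equation}
for all real or complex linear $v,v'$. We write
\[
[v]^2=\sup_{\|e\|\leq1}\E'|e^\top v|^2 .
\]
The seminorm $[\cdot]$ satisfies $[Bv]\leq\|B\|[v]$ if the operator $B$ depends only on inputs and weights. For a linear $g\in L_2(\rho)$, the covariance operator has norm $[g]^2$ and trace $\E'\|g\|_\rho^2$. Bounding its Hilbert--Schmidt norm by these gives
\begin{equation}\label{eq:HS}
\iint\big(\E'g(x)g(x')\big)^2d\rho(x)d\rho(x')\leq[g]^2\,\E'\|g\|_\rho^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:upper}}

The hypothesis $k\leq\log n$ forces $\lambda\geq1/(n\log n)$, so that $\omega\leq1+\log n$. We may assume $\mu\leq1$. Note that $\|\psi_i\|^2\leq1/\mu\leq n$ and $\E'y_i^2\leq2$.

Let $\Omega_0$ be the event that $\Delta_n\leq1/2$ for the inputs in $I_0$. On $\Omega_0$,
\begin{equation}\label{eq:A}
\tfrac12(\Sigma+\mu)\preceq A\preceq\tfrac32(\Sigma+\mu),\qquad\|JA^{-1/2}\|^2\leq2 .
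\end{equation}
Let $\E_0$ denote expectation conditional on the inputs in $I_0$. Let $\Fcl$ be the $\sigma$-field generated by $f$ and the observations in $I_0$. Given $\Fcl$, all other observations are i.i.d.

We first show that the residual of $f_0$ has small variance in every direction.

\begin{lemma}\label{lem:pilot}
There is a function $\delta\geq\mu$ of the inputs in $I_0$, with $\E\delta\leq5\varphi(\mu)$, such that on $\Omega_0$, for every observation outside $I_0$,
\begin{gather}
[f-Jf_0]^2\leq16\delta,\qquad[b_0]^2\leq4\delta,\qquad\E'\tilde y^2\leq12\delta/\mu,\label{eq:weak}\\
\E'\|f-Jf_0\|_\rho^2\leq9,\qquad\E'\|b_0\|^2\leq2,\qquad\mu\,\E'\|f_0\|_\Hcl^2\leq2,\label{eq:strong}\\
\E'\tilde y^2\leq8/\mu,\qquad\E_0\tilde y^2\leq10.\label{eq:labels}
\end{gather}
\end{lemma}

\begin{proof}
Since $\frac1n\sum_{I_0}\psi_i\psi_i^\top\preceq I$, we have $\|A^{1/2}f_0\|^2\leq\frac1n\sum_{I_0}y_i^2$, and so $\E'\|A^{1/2}f_0\|^2\leq2$. Together with \eqref{eq:A} and $A\succeq\mu\succeq\lambda$, this gives \eqref{eq:strong}, and then \eqref{eq:labels}.

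Let $h=(\Sigma+\mu)^{-1}J^*f\in\Hcl$. Assumption~\ref{ass:source} implies $\varphi^2(t)\leq\varphi^2(\mu)(1+t/\mu)$, and hence
\[
[h]^2\leq\sup_t\frac{t\varphi^2(t)}{(t+\mu)^2}\leq\frac{\varphi^2(\mu)}\mu,\qquad
[f-Jh]^2\leq\sup_t\frac{\mu^2\varphi^2(t)}{(t+\mu)^2}\leq\varphi^2(\mu).
\]
Also $\E\|f-Jh\|_\rho^2\leq\E\|f\|_\rho^2\leq1$.

For $i\in I_0$ let $e_i=y_i-h(x_i)$, and put
\[
\Gamma^0=(\E'e_ie_{i'})_{i,i'\in I_0},\qquad\delta=\varphi^2(\mu)+\|\Gamma^0\|/n .
\]
The diagonal entries of $\Gamma^0$ have mean at most $2$ and are bounded by $4+2[h]^2\leq6n\varphi^2(\mu)$. By \eqref{eq:HS}, the other entries have mean square at most $\varphi^2(\mu)$. Passing to the Frobenius norm gives $\E\|\Gamma^0\|^2\leq13n^2\varphi^2(\mu)$. Thus $\E\delta\leq5\varphi(\mu)$.

The vector $v=\frac1n\sum_{I_0}e_i\psi_i$ satisfies $[v]^2\leq\|\Gamma^0\|/n\leq\delta$, and
\[
f_0=(I-\mu A^{-1})h+A^{-1/2}v,\qquad f-Jf_0=(f-Jh)+\mu JA^{-1}h-JA^{-1/2}v .
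\]
It follows that $[f_0]\leq2\sqrt{\delta/\mu}$ and $[f-Jf_0]\leq(1+2\sqrt2)\sqrt\delta$. Finally, $[b_0]\leq\sqrt\mu\,[f_0]$ and $\E'\tilde y^2\leq4+2[f_0]^2$. This proves \eqref{eq:weak}.
\end{proof}

Next we bound the bias. When $m\lambda$ is of order one, a direct comparison of $\Sigma$ with $\Sigma_m+\lambda$ would lose a logarithm. We avoid it by exchangeability, which is used for ridge regression in \cite{MR}. Here we apply it to resolvents along a contour.

\begin{lemma}\label{lem:bias}
On $\Omega_0$ we have $\E_0\big|\E[\bar F\mid\Fcl]-\Ecl_f(m,\lambda)\big|\leq C\omega^22^{-j}+C^kn^{-2}$.
\end{lemma}

\begin{proof}
Take $m+1$ new observations, and write $\psi,\tilde y$ for the quantities of the last one. Let $M,b$ be given by \eqref{eq:Mb} for the first $m$ observations, and $M_+,b_+$ for all $m+1$, in both cases with weights $1/m$. Put
\[
\theta=M^{-1}b,\quad\theta_+=M_+^{-1}b_+,\quad e=\tilde y-\psi^\top\theta,\quad e_+=\tilde y-\psi^\top\theta_+ .
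\]
By \eqref{eq:normal}, $\Ecl_f(m,\lambda)=\E[e^2\mid\Fcl]$. Direct computation gives
\begin{equation}\label{eq:loo}
\theta_+-\theta=\frac{e_+}mM^{-1}\psi,\qquad e=\Big(1+\frac{\psi^\top M^{-1}\psi}m\Big)e_+ .
\end{equation}
Here $\psi^\top M^{-1}\psi=K_x^\top(\Sigma_m+\lambda)^{-1}K_x\leq1/\lambda$. The number $e_+$ is a training residual of a ridge fit to all $m+1$ points. Comparison with the zero function and exchangeability give $\E[e_+^2\mid f]\leq\E[y^2\mid f]$. Hence
\begin{equation}\label{eq:size}
\Ecl_f(m,\lambda)\leq\omega^2\,\E[y^2\mid f].
\end{equation}

Given $\Fcl$, average $F_w$ over $I_2$ and expand it in the weights. The result is a linear combination of sums of the kind in Lemma~\ref{lem:weights}, with $d\leq2k$. Each summand contains at most two labels and is therefore integrable. Since $P(M)b=\theta-Q(M)\theta$, the lemma gives
\begin{equation}\label{eq:mean}
\E[\bar F\mid\Fcl]=\E[(e+u)^2\mid\Fcl],\qquad u=\psi^\top Q(M)\theta .
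\end{equation}
It remains to bound $\|u\|_2=(\E_0u^2)^{1/2}$.

Let $G$ be the event that $\Delta_m\leq1/2$ for the first $m$ new inputs. On $G$ we have $A/3\preceq\Sigma_m+\mu\preceq3A$, so the spectrum of $M$ lies in $[2a,3]$. Since $\|\psi\|^2\leq m$, the event $G$ is contained in the event $G_+$ that the spectrum of $M_+$ lies in $[2a,4]$. The latter is symmetric in all $m+1$ observations. By \eqref{eq:loo} and Lemma~\ref{lem:filter}, on $G$,
\begin{equation}\label{eq:swap}
|u-\psi^\top Q(M)\theta_+|\leq\frac{2^{-j}|e_+|}{2am\mu}\leq3\omega2^{-j}|e_+| .
\end{equation}

Every $\zeta\in\partial S$ has distance at least $a/3$ from $[2a,4]$. On $G$, the resolvent identity gives
\[
\psi^\top(\zeta-M)^{-1}=\Big(1-\frac{\psi^\top(\zeta-M)^{-1}\psi}m\Big)\psi^\top(\zeta-M_+)^{-1},
\]
and the scalar factor has modulus at most $1+3/(am\mu)\leq18\omega$. By exchangeability and $\frac1{m+1}\sum_{i\leq m+1}\psi_i\psi_i^\top\preceq M_+$,
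\begin{align*}
\E_0\mathbf 1_{G_+}\big|\psi^\top(\zeta-M_+)^{-1}\theta_+\big|^2
&\leq\E_0\mathbf 1_{G_+}\big\|M_+^{1/2}(\zeta-M_+)^{-1}\theta_+\big\|^2\\
&\leq9a^{-2}\,\E_0\|M_+^{-1/2}b_+\|^2 .
\end{align*}
The Cauchy--Schwarz inequality and \eqref{eq:Mb} give
\begin{equation}\label{eq:energy}
\|M_+^{-1/2}b_+\|^2\leq\frac1m\sum_{i\leq m+1}\tilde y_i^2+\lambda\|f_0\|_\Hcl^2,
\end{equation}
and by Lemma~\ref{lem:pilot} the right side has mean at most $22$. Now insert
\[
Q(M)=\frac1{2\pi\mathrm i}\oint_{\partial S}Q(\zeta)(\zeta-M)^{-1}d\zeta .
\]
Minkowski's inequality and Lemma~\ref{lem:filter} give $\|\mathbf 1_G\psi^\top Q(M)\theta_+\|_2\leq C\omega2^{-j}$. With \eqref{eq:swap}, we get $\|\mathbf 1_Gu\|_2\leq C\omega2^{-j}$.

Outside $G$ we use $u^2\leq\lambda^{-1}\|Q(M)\|^2\|M^{-1/2}b\|^2$. Here $\lambda^{-1}\leq n^2$, and $\|M\|\leq2(1+\Delta_m)$ gives $\|Q(M)\|\leq4^k(1+\Delta_m)^k$. As in \eqref{eq:energy}, Lemma~\ref{lem:pilot} gives $\E'\|M^{-1/2}b\|^2\leq10n$. By \eqref{eq:tail}, \eqref{eq:moments} and Cauchy--Schwarz, $\E_0\mathbf 1_{G^c}u^2\leq C^kn^{-6}$.

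Altogether $\|u\|_2\leq C\omega2^{-j}+C^kn^{-3}$. By \eqref{eq:mean}, the quantity in the lemma is at most $2\|e\|_2\|u\|_2+\|u\|_2^2$. Since $\|e\|_2\leq\sqrt2\,\omega$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:var}
On $\Omega_0$ we have $\E_0\big|\bar F-\E[\bar F\mid\Fcl]\big|^2\leq C^k(\delta+\sqrt\delta)$.
\end{lemma}

\begin{proof}
In this proof the indices $i,i'$ run over $I_1\cup I_2$. Let $\Gamma=(\E'\tilde y_i\tilde y_{i'})$ and
\[
\Lambda=1+\Big\|\frac1n\sum_i\psi_i\psi_i^\top\Big\|,\qquad
U=\delta+\frac{\|\Gamma\|}n,\qquad Z=1+\frac{\trace\Gamma}n .
\]
By \eqref{eq:A}, $\Lambda\leq5(1+\Delta_{2n})$. By Lemma~\ref{lem:pilot} and \eqref{eq:HS}, $\E_0\Gamma_{ii}^2\leq120n\delta$, and $\E_0\Gamma_{ii'}^2\leq144\delta$ for $i\neq i'$. Under $\E_0$ the variables $\Gamma_{ii}/n$ are independent, lie in $[0,1]$, and have total mean at most $20$. These three facts and \eqref{eq:moments} give
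\begin{equation}\label{eq:three}
\E_0\Lambda^{20k}\leq C^k,\qquad\E_0U^2\leq C(\delta^2+\delta),\qquad\E_0Z^4\leq C .
\end{equation}

Fix the weights. By Lemma~\ref{lem:filter}, the difference $F_w-\frac1n\sum_{I_2}\tilde y_i^2$ is a linear combination, with coefficients of total modulus at most $C^k$, of products
\[
W=v^\top N_1\cdots N_lv',\qquad l\leq2k-1 .
\]
Each of $v,v'$ is $b_w$ or $\frac1n\sum_{I_2}\tilde y_i\psi_i$. Each $N_p$ is $M_w$ or $\frac1n\sum_{I_2}\psi_i\psi_i^\top$. In every factor, observation $i$ has a coefficient of modulus at most $18/n$. Together with Lemma~\ref{lem:pilot}, this gives
\begin{equation}\label{eq:factors}
\|N_p\|\leq18\Lambda,\qquad[v]^2\leq C\Lambda U,\qquad\E'\|v\|^2\leq C\Lambda Z .
\end{equation}
The same bounds hold for $v'$, and they remain true when one observation is deleted.

Let a superscript $(i)$ denote deletion of observation $i$. Telescoping from the left writes $W-W^{(i)}$ as a sum of $l+2$ terms, one for each factor. Each term has the form $c_i\alpha_i\beta_i$, where $|c_i|\leq18/n$ and
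\begin{align*}
\alpha_i&=\tilde y_i\quad\text{or}\quad\alpha_i=v^{(i)\top}N_1^{(i)}\cdots N_{p-1}^{(i)}\psi_i,\\
\beta_i&=\tilde y_i\quad\text{or}\quad\beta_i=\psi_i^\top N_{p+1}\cdots N_lv' .
\end{align*}
Suppose that $\alpha_i$ contains $l_1$ operators and $\beta_i$ contains $l_2$, so that $l_1+l_2\leq l$. From $\|\psi_i\|^2\leq n$, $\Gamma_{ii}\leq nU$ and \eqref{eq:factors} we get
\[
\max_i\E'|\alpha_i|^2\leq n(C\Lambda)^{2l_1+1}U .
\]
The vector paired with $\psi_i$ in $\beta_i$ is the same for all $i$. Hence
\[
\sum_i\E'|\beta_i|^2\leq n(C\Lambda)^{2l_2+2}Z .
\]
Both $\alpha_i$ and $\beta_i$ are linear, so \eqref{eq:hyper} gives
\[
\sum_i\E'|W-W^{(i)}|^2\leq C^k\Lambda^{4k+1}UZ .
\]
Apply the Efron--Stein inequality conditionally on $\Fcl$, and take $\E_0$. H\"older's inequality with exponents $4,2,4$ and \eqref{eq:three} bound the mean conditional variance of $W$ by $C^k(\delta+\sqrt\delta)$. For $\frac1n\sum_{I_2}\tilde y_i^2$, the mean conditional variance is at most $\E_0\tilde y_i^4/n\leq3\E_0\Gamma_{ii}^2/n\leq C\delta$. Thus, for all values of the weights,
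\[
\E_0\big|F_w-\E[F_w\mid\Fcl,w]\big|^2\leq C^k(\delta+\sqrt\delta).
\]
By convexity, this bound passes to the average over the $n$ draws.

Finally, \eqref{eq:hyper} and \eqref{eq:factors} give $\E'|F_w|^2\leq C^k\Lambda^{4k}Z^2$, so $\E_0|F_w|^2\leq C^k$. Given $\Fcl$, the $n$ values of $\E[F_w\mid\Fcl,w]$ are i.i.d. Their average therefore deviates from $\E[\bar F\mid\Fcl]$ by at most $C^k/n\leq C^k\delta$ in mean square.
\end{proof}

To complete the proof of the theorem, note that
\[
|\widehat\Ecl-\Ecl_f|\leq|\bar F-\Ecl_f|+\Ecl_f^2/n .
\]
By \eqref{eq:size} and \eqref{eq:hyper}, $\E\Ecl_f^2\leq12\omega^4$. Lemmas~\ref{lem:pilot}--\ref{lem:var} give
\[
\E\,\mathbf 1_{\Omega_0}|\widehat\Ecl-\Ecl_f|\leq C\omega^22^{-j}+C^k\varphi(\mu)^{1/4}+C^kn^{-2}+12\omega^4/n .
\]
The complement of $\Omega_0$ is independent of $f$ and contributes at most $16n^{-19}(n+2\omega^2)$. Since $\varphi(\mu)\geq n^{-1/2}$ and $\omega\leq1+\log n$, the term $C^k\varphi(\mu)^{1/4}$ absorbs all remainders. \qed

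\subsection{Proof of Corollary~\ref{cor:param}}

By \eqref{eq:filter}, $k\leq255j\log n/\sqrt\tau$. For $n\geq n_0(r,R)$ we have $\varphi(\mu)^{1/4}\leq n^{-r/8}$.

In (i), a sufficiently small $c_0$ gives $k\leq\log n$ and $C^k\leq n^{r/16}$. Since $\sqrt\tau\leq15\log n$, both terms in Theorem~\ref{th:upper} have the stated form. If $j<2$, the claim follows from \eqref{eq:size}, whose proof holds for all $\lambda>0$.

In (ii) we have $j\leq k=o(\log n)$. The second term is then eventually at most $n^{-r/16}\leq2^{-j}$. \qed

\subsection{Two priors with matching moments}

Suppose that the laws of target and noise are fixed and known. For any estimator $\widetilde\Ecl$, its conditional mean given the inputs is a function of the inputs that does not depend on $\rho$. Since $f$ is independent of the inputs, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\big|\E[\widetilde\Ecl\mid\text{inputs}]-\Theta(\rho)\big|\leq\E|\widetilde\Ecl-\Ecl_f|,\qquad\Theta(\rho):=\E\,\Ecl_f(m,\lambda).
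\end{equation}
It therefore suffices to prove lower bounds for estimating $\Theta(\rho)$ from $3n$ inputs. We use the moment matching method, including the change of measure by $1/v$, as in \cite{WY}.

\begin{lemma}\label{lem:priors}
For each integer $L\geq1$ there are finitely supported probability measures $\pi_+,\pi_-$ on $\{0\}\cup[1,3L^2]$ with means at most $1$ and equal moments up to order $L$. Their difference $\pi=\pi_+-\pi_-$ satisfies
\[
\int ve^{-uv}d\pi(v)\geq ce^{-u-C/u}\quad(u>0),\qquad\pi\big((0,\infty)\big)\geq c .
\]
\end{lemma}

\begin{proof}
Let $t_i=1+i^2$ and $\gamma_i=\prod_{l\neq i}t_l/(t_l-t_i)$, where $0\leq i,l\leq L$. By Lagrange interpolation, the functional
\[
\mathcal L(g)=g(1)-\sum_i\gamma_ig(1+t_i)
\]
vanishes on polynomials of degree at most $L$. For $i\geq1$ we have
\[
\prod_{l\neq i}|l^2-i^2|=\tfrac12(L-i)!(L+i)!\geq\tfrac12(L!)^2 .
\]
Since $\prod_{l\geq1}(1+l^{-2})<3.7$, it follows that $|\gamma_0|\leq3.7$ and $|\gamma_i|\leq7.4/(1+i^2)$. So $\mathcal L$ has total variation at most $13$.

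Define $\pi$ by $\int g\,d\pi=\frac1{13}\mathcal L\big((g(v)-g(0))/v\big)$. Its moments of orders $0,\dots,L$ vanish, its total variation is at most $2$, and $\int v\,d|\pi|\leq1$. Add equal masses at $0$ to its positive and negative parts to obtain $\pi_\pm$.

Let $E_0,E_1,\dots$ be independent standard exponential variables. The identity $\prod_i\frac{t_i}{t_i+\zeta}=\sum_i\gamma_i\frac{t_i}{t_i+\zeta}$ shows that $\sum_{i\leq L}E_i/t_i$ has survival function $\sum_i\gamma_ie^{-ut_i}$. Hence
\[
13\int ve^{-uv}d\pi=e^{-u}\,\Prob\Big(\sum_{i\leq L}\frac{E_i}{t_i}\leq u\Big)
\geq e^{-u}\,\Prob\Big(\sum_{i\geq0}\frac{E_i}{1+i^2}\leq u\Big).
\]
Put $N=\lceil4/u\rceil+1$. The terms with $i\geq N$ have total mean at most $u/4$, so their sum is at most $u/2$ with probability at least $1/2$. The other $N$ terms are all at most $N^{-2}$ with probability at least $\prod_{i<N}\frac{(i+1)^2}{4N^2}\geq(2e)^{-2N}$. This proves the first bound. Integrating it over $u>0$ gives the second.
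\end{proof}

Let $\rho_0$ be a distribution with an atom $x_0$ of mass at least $3/4$, let $x_1,\dots,x_D$ be further points, and let $q>0$. Call $v\in(\{0\}\cup[1,3L^2])^D$ \emph{feasible} if $q\sum_iv_i\leq3/4$. For such $v$, let $\rho_v$ be obtained from $\rho_0$ by moving mass $qv_i$ from $x_0$ to $x_i$, for each $i$.

\begin{lemma}\label{lem:lecam}
Let $Dq\leq1/8$, $qL^3\leq1/12$ and $nqL\leq1/100$. Suppose that $\Theta_0\in[0,1]$, that the function $\Phi$ takes values in $[0,1]$, and that for all feasible $v$
\[
\Theta(\rho_v)\in[0,3],\qquad\Big|\Theta(\rho_v)-\Theta_0-\sum_i\Phi(v_i)\Big|\leq\epsilon .
\]
Then every estimator of $\Theta$ from $3n$ inputs has, for some feasible $v$, mean absolute error at least
\[
\frac D2\int\Phi\,d\pi-\epsilon-9D2^{-L}.
\]
\end{lemma}

\begin{proof}
Clip the estimator to $[0,3]$, and put $\rho_v=\rho_0$ for infeasible $v$. Let $B=3L^2$, so that $qB\leq1/4$. If the $v_i$ are independent, each with law $\pi_+$ or $\pi_-$, then
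\[
\Prob\Big(q\sum_iv_i>\frac12\Big)\leq\exp\Big(-\frac1{2qB}+\frac{(e-1)D}B\Big)\leq e^{-1/(4qB)}\leq2^{-L}.
\]
Pass from $\pi_+^{\otimes D}$ to $\pi_-^{\otimes D}$ one coordinate at a time. If the other coordinates sum to at most $1/(2q)$, then all values of $v_i$ are feasible. In that case $\rho_v^{\otimes3n}$ is a polynomial in $v_i$, whose coefficient of order $l$ has total variation at most $\binom{3n}l(2q)^l$. The orders $l\leq L$ cancel, and the rest contribute at most
\[
\sum_{l>L}\Big(\frac{6enqB}l\Big)^l\leq\sum_{l>L}(18enqL)^l\leq2^{-L}.
\]
So the two mixtures differ by at most $3D2^{-L}$ in total variation norm, and the two means of the estimator differ by at most $9D2^{-L}$. If the worst error is $r_*$, these means lie within $r_*+\epsilon+4D2^{-L}$ of $\Theta_0+D\int\Phi\,d\pi_\pm$, respectively. Subtracting proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

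Put $s=m\lambda$ and
\[
q=\min\Big\{\lambda,\frac{c_1}{n\log n}\Big\},\qquad L=\lceil2\log_2(1/q)\rceil,\qquad D=\Big\lfloor\frac1{8q}\Big\rfloor .
\]
For a small absolute $c_1$ and $n\geq C$, the three conditions of Lemma~\ref{lem:lecam} hold. Moreover, $Dq\geq1/16$, $D2^{-L}\leq1/n$ and $3qL^2\leq Cn^{-1/2}$. Let $\rho_0$ be the point mass at $x_0$.

For distributions on $x_0,\dots,x_D$, the value $\Theta$ is a polynomial in the masses, with coefficients that are continuous in the Gram matrix. We may therefore choose the points so that $\Theta$ is uniformly within $1/n$ of its value for the identity Gram matrix. For that matrix, the prediction at a point seen $N$ times is the sum of its labels divided by $s+N$. Its mean squared distance from the target is
\[
G(N)=\frac{s^2+\sigma^2N}{(s+N)^2}
=\frac{\sigma^2}s\cdot\frac s{s+N}+\Big(1-\frac{\sigma^2}s\Big)\Big(\frac s{s+N}\Big)^2=\E e^{-NY/s}.
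\]
Here $Y$ is a mixture of Gamma variables with shapes $1$ and $2$. Its density is at least $e^{-t}$ for $t\geq1$.

A point of mass $p$ contributes $p\,\E G(N)$ to $\Theta-\sigma^2$, where $N\sim\mathrm{Bin}(m,p)$. Since $G(N)\leq\max\{s,1\}/(N+1)$, the point $x_0$ contributes at most $\max\{s,1\}/m\leq1/n$. For the other points we use that $\mathrm{Bin}(m,p)$ and $\mathrm{Poi}(mp)$ are at total variation distance at most $p$ \cite{BH}. Thus Lemma~\ref{lem:lecam} applies with $\Theta_0=\sigma^2$, $\epsilon=Cn^{-1/2}$ and
\[
\Phi(v)=qv\,\E G(\mathrm{Poi}(mqv))=q\,\E\,ve^{-uv},\qquad u=mq(1-e^{-Y/s}).
\]

Let $t=\sqrt{\lambda/q}\geq1$. The event $t\leq Y\leq2t$ has probability at least $e^{-t}/2$, and on it $\frac12\min\{1/t,mq\}\leq u\leq2$. The integral in Lemma~\ref{lem:priors} is positive for all $u>0$, so
\[
D\int\Phi\,d\pi\geq c\exp\Big(-Ct-\frac C{mq}\Big).
\]
Finally, $\lambda/q\leq C(1+\tau)$ gives $t\leq C(1+\sqrt\tau)$ and $1/(mq)\leq C(1+\tau)/(m\lambda)$. The theorem follows from \eqref{eq:jensen}. \qed

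\subsection{Proof of Theorem~\ref{th:source}}

We construct rare inputs that change the fit at frequent ones. Let $\kappa\geq1$ be a large absolute constant, and put $s=m\lambda$ and
\[
q=\kappa\lambda,\qquad D=\Big\lceil\frac1{16\kappa\varphi^2(\lambda)}\Big\rceil,\qquad
p=\frac{\varphi^2(\lambda)}8,\qquad\alpha^2=\frac\lambda{\varphi^2(\lambda)}\leq1 .
\]
Then $1/(128\kappa)\leq Dp\leq1/4$ and $p\alpha^2=\lambda/8$.

Let $e_i,e_i'$, $i\leq D$, be orthonormal. We use the linear kernel on the points
\[
x_0=0,\qquad x_i=(e_i+e_i')/\sqrt2,\qquad x_i'=\alpha e_i .
\]
The measure $\rho_0$ gives mass $p$ to each $x_i'$ and the rest to $x_0$. Let $f(x_i')=\eta_i/2$ with independent random signs, let $f=0$ elsewhere, and let $\sigma=0$.

We check Assumption~\ref{ass:source} for $\rho_v$. The operator $T$ splits over the pairs $\{x_i,x_i'\}$. If $v_i=0$, the block is the scalar $\lambda/8$. Otherwise its eigenvalues are those of
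\[
\tfrac\lambda8e_ie_i^\top+qv_ix_ix_i^\top
\]
on the span of $e_i,e_i'$, and so are at least $\frac\lambda8(1-2^{-1/2})\geq\lambda/32$. The covariance operator of $f$ is supported on these blocks and has norm $p/4=\varphi^2(\lambda)/32\leq\varphi^2(\lambda/32)$. So the assumption holds.

KRR also splits over the pairs. Let $N$ and $N'$ be the numbers of occurrences of $x_i$ and $x_i'$ among the $m$ inputs. The coefficients $u,u'$ of $e_i,e_i'$ minimize
\[
N'(\alpha u-\eta_i/2)^2+N(u+u')^2/2+s(u^2+u'^2).
\]
With $\beta=\alpha^2N'/s$ and $\gamma=2-2s/(N+2s)\in[1,2]$, the solution satisfies
\[
u+u'=(2-\gamma)u,\qquad\alpha u=\frac{\eta_i}2\,\frac\beta{\beta+\gamma}.
\]
The squared error is $\frac14(1+\beta/\gamma)^{-2}$ at $x_i'$, and at most $(2-\gamma)^2p/\lambda$ at $x_i$.

If $v_i=0$, then $\gamma=1$, and the pair contributes exactly $\Phi(0):=\frac p4\E(1+\beta)^{-2}$ to $\Theta$. If $v_i\geq1$, then $s\geq1$ gives
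\[
\E(2-\gamma)^2\leq\E\frac{4s^2}{(N+1)(N+2)}\leq\frac4{(\kappa v_i)^2}.
\]
So $x_i$ contributes at most $4p/\kappa$. The derivative of $(1+\beta/\gamma)^{-2}$ in $\gamma$ lies in $[0,1/2]$. Hence the contribution of the pair is within $5p/\kappa$ of $\Phi(v_i):=\frac p4\E(1+\beta/2)^{-2}$.

The law of $\beta$ does not depend on $v$, and $\E\beta=1/8$, $\E\beta^2\leq9/64$. By the mean value theorem, and by Jensen's inequality for the size-biased law of $\beta$,
\[
\Phi(1)-\Phi(0)\geq\frac p4\,\E\frac\beta{(1+\beta)^3}\geq\frac p{32}\Big(1+\frac98\Big)^{-3}\geq\frac p{320}.
\]
Lemma~\ref{lem:priors} gives $\int\Phi\,d\pi\geq c_2p$ with an absolute $c_2$ that does not depend on $\kappa$.

Fix $\kappa\geq20/c_2$ and take $L=\lceil\log_2D\rceil+L_0$. With $\Theta_0=0$ and $\epsilon=5Dp/\kappa$, the bound of Lemma~\ref{lem:lecam} is at least $c_2/(512\kappa)-9\cdot2^{-L_0}$. This is a positive constant for a large absolute $L_0$.

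It remains to check the hypotheses of that lemma. By \eqref{eq:size}, $\Theta\leq1$. We have $L\leq C\log(2/\varphi(\lambda))\leq C\log(2/\lambda)$ and $Dq\leq1/16+\kappa\lambda$. If the constant in the theorem is small enough, then $nqL\leq1/100$, and $\lambda$ is so small that $Dq\leq1/8$ and $qL^3\leq1/12$. Now \eqref{eq:jensen} completes the proof. \qed

\begin{remark}\label{rem:fixed}
For $\varphi(t)=\sqrt{t/\lambda}$ the construction has $D=1$, and the curve does not depend on the sign $\eta_1$. We may then fix $\eta_1=1$ and reveal the target. So for this known target the error is bounded below whenever $m\lambda\geq1$ and $n\lambda\leq c$.
\end{remark}

\subsection{Proofs of Corollaries~\ref{cor:range} and~\ref{cor:gp}}

The Gaussian process in Theorem~\ref{th:lower} obeys Assumption~\ref{ass:source} for every admissible $\varphi$. That theorem therefore bounds $\Rcl_\varphi$ from below.

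In Corollary~\ref{cor:range}(i), $\omega$ is bounded, and sufficiency follows from Corollary~\ref{cor:param}. If $\tau$ is bounded along a subsequence, then Theorem~\ref{th:lower} keeps $\Rcl_\varphi$ away from zero along it.

In (ii) we have $m\lambda\geq\tau\geq1$, so $\omega\leq2$ and $(1+\tau)/(m\lambda)\leq2$. Since $\tau\leq\log n$, the term $Cn^{-1/2}$ in Theorem~\ref{th:lower} is negligible for large $n$. The upper bound is Corollary~\ref{cor:param}(i).

For Corollary~\ref{cor:gp} take the Gaussian process prior and $\lambda=\sigma^2/m$. Then $f_m^\lambda$ is the posterior mean, and $\Theta(\rho)=\sigma^2+V(m)$. Average $\widehat\Ecl$ over the weights and over labels drawn from the prior, and subtract $\sigma^2$. By \eqref{eq:jensen} and Corollary~\ref{cor:param} with $r=1/2$ and $R=1$, this estimator is uniformly consistent when $m=o(n\log n)$. The converse holds because the proof of Theorem~\ref{th:lower} bounds the error of every estimator of $\Theta(\rho)$ from the inputs. \qed

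\begin{thebibliography}{99}

\bibitem{BH} A.~D. Barbour and P.~Hall, \emph{On the rate of Poisson convergence}, Math. Proc. Cambridge Philos. Soc. 95 (1984).

\bibitem{BCP} B.~Bordelon, A.~Canatar and C.~Pehlevan, \emph{Spectrum dependent learning curves in kernel regression and wide neural networks}, ICML, 2020.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Cheng} C.~Cheng, \emph{Dimension-free spectral laws and the risk of spectral filters}, arXiv:2611.21254, 2026.

\bibitem{CM} C.~Cheng and A.~Montanari, \emph{Dimension free ridge regression}, Ann. Statist. 52 (2024).

\bibitem{Cortes} C.~Cortes, L.~D. Jackel, S.~A. Solla, V.~Vapnik and J.~S. Denker, \emph{Learning curves: asymptotic values and rate of convergence}, NIPS, 1993.

\bibitem{GT} I.~J. Good and G.~H. Toulmin, \emph{The number of new species, and the increase in population coverage, when a sample is increased}, Biometrika 43 (1956).

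\bibitem{KV17} W.~Kong and G.~Valiant, \emph{Spectrum estimation from samples}, Ann. Statist. 45 (2017).

\bibitem{KV18} W.~Kong and G.~Valiant, \emph{Estimating learnability in the sublinear data regime}, NeurIPS, 2018.

\bibitem{LMP} S.~Lu, P.~Math\'e and S.~Pereverzyev Jr., \emph{Analysis of regularized Nystr\"om subsampling for regression functions of low smoothness}, arXiv:1806.00826, 2018.

\bibitem{MO} D.~Malzahn and M.~Opper, \emph{An approximate analytical approach to resampling averages}, J. Mach. Learn. Res. 4 (2003).

\bibitem{MS} T.~Misiakiewicz and B.~Saeed, \emph{A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator}, arXiv:2403.08938, 2024.

\bibitem{MR} J.~Mourtada and L.~Rosasco, \emph{An elementary analysis of ridge regression with random design}, C. R. Math. 360 (2022).

\bibitem{OSW} A.~Orlitsky, A.~T. Suresh and Y.~Wu, \emph{Optimal prediction of the number of unseen species}, Proc. Natl. Acad. Sci. USA 113 (2016).

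\bibitem{FALKON} A.~Rudi, L.~Carratino and L.~Rosasco, \emph{FALKON: an optimal large scale kernel method}, NIPS, 2017.

\bibitem{Sollich} P.~Sollich, \emph{Gaussian process regression with mismatched models}, NIPS, 2001.

\bibitem{SH} P.~Sollich and A.~Halees, \emph{Learning curves for Gaussian process regression: approximations and bounds}, Neural Comput. 14 (2002).

\bibitem{Tropp} J.~A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. 8 (2015).

\bibitem{VV} G.~Valiant and P.~Valiant, \emph{Instance optimal learning of discrete distributions}, STOC, 2016.

\bibitem{VL} T.~Viering and M.~Loog, \emph{The shape of learning curves: a review}, IEEE Trans. Pattern Anal. Mach. Intell. 45 (2023).

\bibitem{WHS} A.~Wei, W.~Hu and J.~Steinhardt, \emph{More than a toy: random matrix models predict how real-world neural representations generalize}, ICML, 2022.

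\bibitem{WY} Y.~Wu and P.~Yang, \emph{Minimax rates of entropy estimation on large alphabets via best polynomial approximation}, IEEE Trans. Inform. Theory 62 (2016).

\end{thebibliography}

\end{document}
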